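# Between $H$-Efficiency and $(\operatorname{co}H)$-Efficiency

Claude

*Autonomous unpublished manuscript*

**Summary:** Németh proved that if every nonempty lower bounded set has $H$-efficient points and $H$ is finite dimensional, then the same holds for $\operatorname{co}H$. We determine how far the dimension hypothesis can be relaxed in pointwise ordered spaces of bounded functions containing the constants, when $H$ is measured by its shattering widths $w_n(H)$. A non-increasing bound $w_n(H)\le a_n$ guarantees the passage to $\operatorname{co}H$ if and only if $\sum a_n<\infty$. For positive summable $(a_n)$ we find the best possible exponent in the comparison of the lengths of $H$-descents and $(\operatorname{co}H)$-descents in order intervals of height $t>\sum a_n$. This exponent is a continuous singular function of $t$. The extremal examples come from a random construction over finite fields.

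**AMS Subject Classification:** Primary: 90C29; Secondary: 46A40, 05D40, 52A35

**Key words:** Cone orderings, $H$-efficient points, scalarization, fat-shattering dimension.

## 0. Introduction

Call a set $H$ of nonzero positive vectors *admissible* if every nonempty lower bounded set has $H$-efficient points. By Corollary 5.5 of Németh [11], the convex hull of a finite dimensional admissible set is admissible. Example 5.4 of that paper gives an unbounded infinite dimensional set for which this fails. Our problem is to locate the border between these two results, and to measure what is lost in the cases where the corollary survives.

We work in spaces of bounded functions on a set of criteria. There the admissibility of $\operatorname{co}H$ means that some positive linear functional is bounded away from $0$ on $H$. Approximate minimization of this functional then produces $H$-efficient points.

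For indicator functions the problem belongs to the theory of $(p,q)$-theorems [1]. In that case its qualitative side is covered by Matoušek's theorem on families of bounded dual VC-dimension [9], together with the infinite version due to Jung and Pálvölgyi [3]. For quantitative results see [6], [7], [8] and [12]. Anderson [2] extended Matoušek's theorems to real functions compared at two fixed levels. An order bound on a sum of functions, however, involves all levels at once, and we shall see that finite shattering dimension at every level is not sufficient.

Our contribution consists of two sharp results. The first is that the widths of $H$ guarantee the passage to the convex hull exactly when their prescribed bounds $a_n$ are summable. The second concerns the number
$$T(\theta)=\sum_{j=0}^\infty a_{1+\lceil(1-\theta)j\rceil},\qquad 0<\theta<1.$$
Let $(a_n)$ be summable, and suppose that an order interval of height $t$ contains a $(\operatorname{co}H)$-descent of large length $N$. If $t>T(\theta)$, it contains an $H$-descent of length at least a constant times $N^\theta$. If $t<T(\theta)$, no exponent larger than $\theta$ can be guaranteed. The last assertion is the main construction of the paper. It requires examples which are extremal at many levels simultaneously, and at the same criterion.

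Sections 1 and 2 fix the terms. The series test and the example showing its sharpness are in Section 3. Long descents are found in Section 4, the extremal sets are built in Section 5, and the exact exponent is deduced in Section 6.

## 1. Basic Terminology

Let $S$ be a nonempty set, whose elements are called *criteria*. Let $Y$ be a vector space of bounded real functions on $S$ containing $u\equiv1$. It carries the supremum norm and is ordered by the cone $K$ of non-negative functions. Every Archimedean ordered vector space with an order unit has such a representation [4]. We write $[n]=\{1,\dots,n\}$.

The letter $H$ always denotes a nonempty subset of $K\setminus\{0\}$. A point $x\in M$ is *$H$-efficient* in $M$ if $(x-H-K)\cap M=\emptyset$. By [11, Proposition 5.1], $H$ fails to be admissible exactly when some sequence in $H$, with repetitions allowed, has upper bounded partial sums. In our setting the bound can be taken of the form $tu$.

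An *$H$-descent* of length $n$ is a sequence $x_0,\dots,x_n$ with $x_i\in x_{i-1}-H-K$. The supremum of the lengths of $H$-descents in the order interval $[0,tu]$ is
$$N_H(t)=\sup\{n\ge0\mid h_1+\dots+h_n\le tu\text{ for some }h_1,\dots,h_n\in H\}.$$
Put
$$\delta(H)=\inf\{\|y\|\mid y\in\operatorname{co}H\}.$$
A sum of $n$ elements of $\operatorname{co}H$ is $n$ times an element of $\operatorname{co}H$. Hence for $\delta(H)>0$,
$$t/\delta(H)-1\le N_{\operatorname{co}H}(t)\le t/\delta(H).\tag{1.1}$$

**Lemma 1.1:** *The following assertions are equivalent:*

- (a) *$\operatorname{co}H$ is admissible;*
- (b) *$\delta(H)>0$;*
- (c) *$\inf f(H)>0$ for some positive linear functional $f$ on $Y$.*

**Proof:** If $\delta(H)=0$, choose $y_i\in\operatorname{co}H$ with $\|y_i\|\le2^{-i}$. The partial sums are bounded by $u$, so (a) fails.

If (b) holds, separate $\operatorname{co}H$ from the open convex set $\{y\mid\sup y<\delta(H)\}$. This set contains $-K$ and a ball about $0$, so the separating functional satisfies (c).

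Finally, a functional as in (c) is unbounded on the partial sums of every sequence in $\operatorname{co}H$. This gives (a). ■

## 2. Widths: Definition and Examples

**Definition 2.1:** Let $\varepsilon>0$. The functions $h_1,\dots,h_n$ are *$\varepsilon$-independent* if there are reals $\xi_1,\dots,\xi_n$ and, for each $A\subset[n]$, a criterion $s_A$ such that
$$h_j(s_A)\ge\xi_j+\varepsilon\quad(j\in A),\qquad h_j(s_A)\le\xi_j\quad(j\notin A).$$
We say that $h_j$ is *high*, respectively *low*, at $s_A$. The *width* $w_n(H)$ is the supremum of those $\varepsilon$ for which $H$ contains $n$ functions that are $\varepsilon$-independent. It is $0$ if there is no such $\varepsilon$.

A *profile* is a non-increasing sequence $a=(a_n)$ of non-negative reals with $a_1>0$. The set $H$ is *of profile $a$* if $w_n(H)\le a_n$ for every $n$.

The widths do not increase with $n$. They form the inverse function of the dual fat-shattering dimension $d(\varepsilon)$ (see [5]), and $\sum w_n=\int_0^\infty d(\varepsilon)\,d\varepsilon$. They refer to the given family of criteria. For non-negative functions we have $\xi_j\ge0$, so every high value is at least $\varepsilon$.

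**Examples 2.2:** (a) Functions that are $\varepsilon$-independent are linearly independent. Indeed, given reals $c_j$, put $A=\{j\mid c_j>0\}$. The values of $\sum c_jh_j$ at $s_A$ and $s_{[n]\setminus A}$ differ by at least $\varepsilon\sum|c_j|$. Thus a bounded finite dimensional set has summable widths.

(b) Let $H$ consist of the indicator functions of a family with dual VC-dimension $d$. Then $w_n=1$ for $n\le d$ and $w_n=0$ for $n>d$.

(c) A bounded set of non-negative quasiconcave functions on a real interval has $w_3=0$, since three intervals cannot realize all eight membership patterns. Such a set need be neither finite dimensional nor precompact.

**Remark 2.3:** We may always suppose that $S$ is compact and $Y\subset C(S)$. To see this, replace $S$ by the closure of its natural image in $\prod_{y\in Y}[-\|y\|,\|y\|]$. By density, this changes neither the order, nor the norm, nor the widths.

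## 3. A Series Test for the Passage to the Convex Hull

**Theorem 3.1:** *For a profile $a$ the following assertions are equivalent:*

- (a) *$\sum a_n<\infty$;*
- (b) *Whenever $S$ is compact, $Y\subset C(S)$, and $H$ is admissible and of profile $a$, there are finitely many criteria $s_1,\dots,s_m$ with*
$$\inf_{h\in H}\,(h(s_1)+\dots+h(s_m))>0;$$
- (c) *In every space $Y$ as in Section 1, every admissible set of profile $a$ has an admissible convex hull;*
- (d) *Assertion (c) holds for bounded denumerable sets in the spaces $C(S)$ with $S$ compact and metrizable.*

We first prove a more precise form of (a) $\Rightarrow$ (b). The use of iterated ultrafilter limits is borrowed from model theory, where it underlies the construction of Morley sequences (see [14]).

**Proposition 3.2:** *Let $S$ be compact and $Y\subset C(S)$. Suppose that $\inf_{h\in H}\sum_{s\in F}h(s)=0$ for every finite $F\subset S$. Then for each $t>\sum w_n(H)$ there is a sequence in $H$ whose partial sums are all at most $tu$.*

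**Proof:** The sets $\{h\in H\mid h(s)<\eta\}$, with $s\in S$ and $\eta>0$, have the finite intersection property. Let $\mathcal U$ be an ultrafilter containing them. For $G\in\mathcal U$ the open sets $\{h<\eta\}$, $h\in G$, cover $S$. Hence

(3.1) *for every $G\in\mathcal U$ and $\eta>0$ there is a finite $G_0\subset G$ with $\min_{h\in G_0}h(s)<\eta$ for all $s\in S$.*

We say that a property holds for *almost all* $(h_1,\dots,h_n)$ if it holds for $\mathcal U$-almost all $h_1$, for $\mathcal U$-almost all $h_2$, and so on, in this order. This defines an ultrafilter on $H^n$. Inserting variables on which the property does not depend has no effect.

Choose a strictly decreasing sequence $(c_n)$ with $c_n>w_n(H)$ and $\sum c_n<t$. Let $B_n$ be the set of $n$-tuples for which no criterion gives all $n$ functions values at least $c_n$. We claim that almost all $n$-tuples belong to $B_n$.

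Assume the contrary, and choose $\eta>0$ with $c_n-\eta>w_n(H)$. For disjoint $A,D\subset[n]$, let $\Pi(A,D)$ be the property that some $s$ satisfies
$$h_j(s)\ge c_n\quad(j\in A),\qquad h_j(s)\le\eta\quad(j\in D).$$
By assumption, $\Pi(A,\emptyset)$ holds for almost all tuples. We show by induction on $|D|$ that the same is true of $\Pi(A,D)$.

Let $j\notin A\cup D$, and suppose that almost all tuples satisfy $\Pi(A,D)$ but not $\Pi(A,D\cup\{j\})$. We can fix $h_1,\dots,h_{j-1}$ and $G\in\mathcal U$ so that this occurs for each $h_j\in G$ and almost all continuations $(h_{j+1},\dots,h_n)$. Take $G_0$ as in (3.1), and choose one continuation that works for all $h_j\in G_0$. Let $s$ witness $\Pi(A,D)$, a property which does not involve $h_j$. Some $h_j\in G_0$ has $h_j(s)<\eta$, which is a contradiction. The induction is complete.

It follows that some tuple satisfies $\Pi(A,[n]\setminus A)$ for every $A$. This tuple is $(c_n-\eta)$-independent, contrary to the choice of $\eta$. The claim is proved.

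Choose $n_1<n_2<\cdots$ with $\sum_nc_n+\sum_ic_{n_i}\le t$. Call a tuple of length at most $n$ *$n$-good* if almost all of its continuations to length $n$ belong to $B_n$. The empty tuple is $n$-good. An $n$-good tuple of length less than $n$ remains so when almost any element is appended. We can therefore choose $g_1,g_2,\dots\in H$ successively so that
$$(g_{i_1},\dots,g_{i_l})\text{ is $n$-good whenever }i_1<\dots<i_l\text{ and }l\le n\le n_{i_1}.$$
Indeed, each choice is subject to only finitely many conditions.

Fix $s\in S$ and $x>0$, and put
$$P(x)=|\{n\mid c_n>x\}|,\qquad Q(x)=|\{i\mid c_{n_i}>x\}|.$$
For $n=P(x)+1$ we have $c_n\le x$, and $n_i\ge n$ for all $i>Q(x)$. So at most $P(x)$ indices $i>Q(x)$ satisfy $g_i(s)\ge x$. Consequently
$$\sum_ig_i(s)\le\int_0^\infty(P(x)+Q(x))\,dx=\sum_nc_n+\sum_ic_{n_i}\le t.\qquad ■$$

**Example 3.3:** Let $b$ be a profile tending to $0$. Let $S$ consist of those $s\in[0,b_1]^{\mathbb N}$ which, for every $n$, have fewer than $n$ coordinates exceeding $b_n$. This is a compact metrizable space. Let $H\subset C(S)$ be the set of coordinate functions.

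If $n$ of these functions are $\varepsilon$-independent, they are all at least $\varepsilon$ at some point, so $\varepsilon\le b_n$. Thus $H$ is of profile $b$. A sum of $n$ distinct elements of $H$ has norm exactly $b_1+\dots+b_n$. Dividing by $n$, we get $\delta(H)=0$.

A sequence in $H$ either repeats one element infinitely often or contains infinitely many distinct elements. Hence its partial sums cannot be bounded by $tu$ with $t<\sum b_n$. This shows that the threshold in Proposition 3.2 cannot be lowered. It also shows that $H$ is admissible when $\sum b_n=\infty$.

**Proof of Theorem 3.1:** Proposition 3.2 gives (a) $\Rightarrow$ (b). Remark 2.3 and Lemma 1.1 give (b) $\Rightarrow$ (c), and (c) $\Rightarrow$ (d) is clear.

If $\sum a_n=\infty$, put $b_n=a_1a_n/(a_1+\dots+a_n)$. This sequence is non-increasing and satisfies $b_n\le\min\{a_n,a_1/n\}$. Its sum diverges by the Abel–Dini theorem. Example 3.3 now contradicts (d). ■

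**Remarks 3.4:** (a) In the situation of Theorem 3.1 (b), put $f(y)=\sum_i y(s_i)$. If $M$ is lower bounded, every $x\in M$ with $f(x)<\inf f(M)+\inf f(H)$ is $H$-efficient. Thus one finite family of criteria serves for all such $M$.

(b) Regularity of the cone does not remove the obstruction. Let $\sum b_n=\infty$ in Example 3.3. The closed span of $H\cup\{u\}$ is isomorphic to the sum of $\mathbb R$ and the Lorentz sequence space $d(b,1)$, so it contains no copy of $c_0$. In such a Banach space every closed normal cone is regular [10].

(c) Corollary 5.5 of [11] also applies to unbounded finite dimensional sets and to arbitrary ordered vector spaces. Theorem 3.1 extends its bounded case in the spaces of Section 1.

## 4. The Existence of Long $H$-Descents

For $0<\theta<1$ put
$$q_0=0,\qquad q_k=1+\Big\lfloor\frac{k-1}{1-\theta}\Big\rfloor\quad(k\ge1).$$
These integers increase strictly, and for $k\ge1$,
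$$(1-\theta)(q_k-1)\le k-1<(1-\theta)q_k.\tag{4.1}$$
The *level* $k(j)$ of a positive integer $j$ is the $k$ with $q_{k-1}<j\le q_k$. Explicitly, $k(j)=1+\lceil(1-\theta)(j-1)\rceil$. The number introduced in Section 0 is therefore
$$T(\theta)=\sum_{j\ge1}a_{k(j)}=\sum_{k\ge1}(q_k-q_{k-1})a_k.$$
It is finite when $a$ is summable.

**Theorem 4.1:** *Let $a$ be a summable profile, $0<\theta<1$ and $t>T(\theta)$. There is $\delta_0>0$, depending only on $a,\theta,t$, such that every $H$ of profile $a$ with $0<\delta(H)<\delta_0$ satisfies*
$$N_H(t)\ge\delta(H)^{-\theta}.$$

The following lemma uses the double counting of Matoušek [9], which was adapted to two-level comparisons in [2]. We need explicit constants because the lemma will be applied at unboundedly many levels.

**Lemma 4.2:** *Let $H$ be of profile $a$, and let $\mu$ be a finitely supported probability on $H$ with barycentre at most $\delta u$. Let $q>d\ge0$ be integers, and let $\eta>0$ satisfy $\beta:=\delta/\eta\le1/2$. Denote by $P$ the probability that $q$ independent samples from $\mu$ all exceed $a_{d+1}+\eta$ at some common criterion. Then $P\le e^{4q}\beta^{q-d}$.*

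**Proof:** Take $m=\lceil q/\beta\rceil$ independent samples $h_1,\dots,h_m$. Let $\mathcal A$ consist of the sets $A\subset[m]$ for which some $s$ satisfies
$$h_i(s)>a_{d+1}+\eta\quad(i\in A),\qquad h_i(s)\le\eta\quad(i\notin A).$$
Since $w_{d+1}(H)\le a_{d+1}$, the traces of $\mathcal A$ on a set of $d+1$ indices never include all its subsets. Sauer's lemma [13] therefore gives
$$|\mathcal A|\le\sum_{i\le d}\binom mi\le\beta^{-d}(1+\beta)^m\le\beta^{-d}e^{2q}.$$

Now fix $A$ with $|A|=q$. With probability $P$, the samples indexed by $A$ all exceed $a_{d+1}+\eta$ at some $s$. Choose such an $s$ depending only on these samples. By Markov's inequality, each remaining sample exceeds $\eta$ at $s$ with probability at most $\beta$. Hence
$$\mathbb E|\mathcal A|\ge\binom mqP(1-\beta)^{m-q}\ge\beta^{-q}Pe^{-2q}.$$
Comparing the two estimates proves the lemma. ■

**Proof of Theorem 4.1:** Put $\sigma=(1-\theta)/2$ and fix an integer $L\ge2/\sigma$. Choose an integer $R\ge1$, and then $\eta>0$, such that
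$$T(\theta)+LR\eta+L\sum_{d\ge R}a_{d+1}<t.\tag{4.2}$$
The constants below depend only on these choices.

It suffices to prove $N_H(t)\ge\delta^{-\theta}$ whenever $\delta$ is sufficiently small and $\delta(H)<\delta$. Choose $\mu$ as in the lemma, and take $n=\lceil2\delta^{-\theta}\rceil\le3\delta^{-\theta}$ independent samples from it.

*The large values.* For $0\le d<LR$, call a set of $q_d+1$ indices *bad* if the corresponding samples all exceed $a_{d+1}+\eta$ at one criterion. By the lemma, the expected number of these sets is
$$O(n^{q_d+1}\delta^{q_d+1-d})=O(n\,\delta^{(1-\theta)q_d+1-d}).$$
The last exponent is positive, by (4.1) if $d\ge1$ and trivially if $d=0$. So with probability tending to $1$ as $\delta\to0$, there are at most $n/2$ bad sets in all.

*The small values.* For $1\le d\le n/L$, apply the lemma with $q=Ld$ and with $\delta^\sigma/d$ in place of $\eta$. Here $\beta=d\delta^{1-\sigma}$, so $\delta\le\beta\le3\delta^\sigma\le1/2$. The probability that some $Ld$ samples all exceed $a_{d+1}+\delta^\sigma/d$ at one criterion is at most
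$$\Big(\frac{en}{Ld}\Big)^{Ld}e^{4Ld}\beta^{Ld-d}\le\Big(\frac{(3e^5\delta^\sigma)^L}{\delta}\Big)^d\le\big((3e^5)^L\delta\big)^d.$$
The sum of these bounds over $d$ tends to $0$.

Fix an outcome with at most $n/2$ bad sets in which none of the latter events occurs. Delete one index from each bad set. At least $\delta^{-\theta}$ samples remain.

Let $x_1\ge x_2\ge\cdots$ be their values at a criterion $s$. For $j<LR$, the absence of bad sets with $d=k(j)-1$ gives $x_j\le a_{k(j)}+\eta$. For $Ld\le j<L(d+1)$ with $d\ge R$, we have $x_j\le a_{d+1}+\delta^\sigma/d$. Therefore
$$\sum_jx_j\le T(\theta)+LR\eta+L\sum_{d\ge R}a_{d+1}+L\delta^\sigma(1+\log n).$$
By (4.2), this is less than $t$ for small $\delta$, uniformly in $s$. ■

## 5. Sets Having Only Short $H$-Descents

We now show that the threshold $T(\theta)$ is sharp for every profile.

**Theorem 5.1:** *Let $a$ be a profile, $0<\theta<1$, $0<t<T(\theta)$ and $\theta'>\theta$. There are finite sets $H$ of profile $a$, in spaces with finitely many criteria, for which $\delta(H)$ is positive and arbitrarily small and*
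$$N_H(t)\le\delta(H)^{-\theta'}.$$

**Proof:** Choose $r\ge2$ such that, with $q=q_r$,
$$T_r:=\sum_{j\le q}a_{k(j)}>t.$$
Fix $0<\gamma<1$ with $\theta+\gamma<\theta'$. For a large prime $p$ put
$$n=\lceil p^{1+\gamma}\rceil\le p^2,\qquad m=\lceil np^{\theta-1}\rceil,\qquad\rho=m/n\ge p^{\theta-1}.$$
Then $m\to\infty$, $m=o(n)$ and $m=O(n^{\theta+\gamma})$. All implied constants are independent of $p$.

A *word* is an injection $s:[q]\to[n]$. It *lies in* $U\subset[n]$ if its range does. Write $E_k(s)=s([q_k])$ for $0\le k\le r$. The criteria will be certain words, and for $v\in[n]$ we put
$$h_v(s)=\begin{cases}a_{k(j)}&\text{if }v=s(j),\\0&\text{if $v$ does not occur in $s$.}\end{cases}\tag{5.1}$$
We need enough words that one of them lies in every $m$-element set. They must also overlap little enough to keep the widths below $a$. The words will come in algebraic families, placed in $[n]$ at random.

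*Step 1: One family of words.* For each $j\in[q]$ we choose a linear form $\lambda_j$ on $\mathbb F_p^{\,r-1}$ depending only on the first $k(j)-1$ coordinates. In particular $\lambda_1=0$. Let $\zeta(b)$ be the number of indices $j$ with $\lambda_j(b)=0$. The forms can be chosen so that
$$p^{1-r}\sum_b\rho^{-\zeta(b)}\le r2^q/\rho.\tag{5.2}$$

To see this, choose all permitted coefficients independently and uniformly. Given $b$, let $i$ be the index of its first nonzero coordinate, with $i=r$ if $b=0$. The proportion of vectors with a given $i$ is at most $p^{1-i}$. The first $q_i$ forms vanish at $b$. The others do so independently, each with probability $1/p$. Since $p\rho\ge1$, (4.1) gives
$$\mathbb E\rho^{-\zeta(b)}\le\rho^{-q_i}\Big(1+\frac1{p\rho}\Big)^q\le\frac{2^q}{\rho}\,p^{(1-\theta)(q_i-1)}\le\frac{2^q}{\rho}\,p^{i-1}.$$
Thus (5.2) holds on average. Fix forms satisfying it.

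Put $\Omega=[q]\times\mathbb F_p$, so that $|\Omega|\le n$ for large $p$. The *words of* an injection $\pi:\Omega\to[n]$ are
$$s_x(j)=\pi(j,\lambda_j(x)),\qquad x\in\mathbb F_p^{\,r-1}.$$
They have the following two properties.

**(A)** *Let $|U|=m$ and let $\pi$ be uniformly random. With probability at least $\rho/(r8^q)$, some word of $\pi$ lies in $U$. Conditional on this event, the first such word, in a fixed ordering of the vectors $x$, is uniform among all words lying in $U$.*

Indeed, for $i\le2q$ and large $p$, any $i$ given points of $\Omega$ are all mapped into $U$ with probability between $(\rho/2)^i$ and $\rho^i$. The words $s_x$ and $s_{x'}$ together use $2q-\zeta(x-x')$ points. Let $X$ count the vectors $x$ with $s_x$ lying in $U$. By (5.2),
$$\mathbb EX\ge p^{r-1}(\rho/2)^q,\qquad\mathbb EX^2\le p^{2r-2}\rho^{2q}\,r2^q/\rho.$$
Now use $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2$. The assertion of uniformity follows from invariance under the permutations of $U$.

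**(B)** *Let $s$ be a word of $\pi$, and let $Z\subset E_k(s)$ with $|Z|\ge k\ge1$. There is $v\in Z$ such that every word of $\pi$ containing $Z\setminus\{v\}$ has $v$ at the same position as $s$.*

Indeed, the forms attached to the positions of $Z$ lie in a space of dimension $k-1$. So one of them, attached to $v$ say, is a linear combination of the others. Write $s=s_x$, and let $s_{x'}$ contain $Z\setminus\{v\}$. By injectivity of $\pi$, the other forms agree at $x$ and $x'$. Hence so does the form attached to $v$.

We say that $\pi$ *covers* a $k$-element set $Z$, where $2\le k\le r$, if $Z\subset E_k(s)$ for some word $s$ of $\pi$. By (B), a covered $k$-set arises from one of its $(k-1)$-subsets by adding one of at most $q$ elements determined by that subset. Thus for every $W\subset[n]$,
$$\pi\text{ covers at most }q\,|W\cap\pi(\Omega)|^{k-1}\text{ of the $k$-subsets of }W.\tag{5.3}$$

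*Step 2: Many random families cover few sets.* Take $\nu=\lceil n\log^2n\rceil$ independent uniform injections $\pi_1,\dots,\pi_\nu$. Let $\mathcal G_i$ be the following event: in every $m$-element set and for every $2\le k\le r$, the proportion of $k$-subsets covered by at least one of $\pi_1,\dots,\pi_i$ is at most $2^{-q-1}$. These events decrease with $i$. We show that $\mathbb P(\mathcal G_\nu)\to1$.

Put $c=\gamma^2/12$. Fix an integer $l\ge r$, independent of $p$, with
$$\frac{3q}{c}\,l^{k-1}\le2^{-q-1}\binom lk\qquad(2\le k\le r).\tag{5.4}$$
Fix an $l$-element set $W$. Let $z_i=|W\cap\pi_i(\Omega)|$ if $\pi_i$ covers some subset of $W$, and let $z_i=0$ otherwise.

The set $E_k(s_x)$ depends on only $k-1$ coordinates of $x$. So the covered $k$-sets are the images of at most $2^qp^{k-1}$ fixed subsets of $\Omega$. Consequently
$$\mathbb P(z_i>0)\le\sum_{k=2}^r2^qp^{k-1}(l/n)^k=O(p^{-\gamma}/n).$$
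For $1\le z\le l$ we also have
$$\mathbb P(z_i=z)\le\binom lz(qp/n)^z=O(p^{-\gamma z}).$$
Use the first estimate for $z\le6/\gamma$, where $p^{cz}\le p^{\gamma/2}$. Use the second for $z>6/\gamma$, where $p^{(c-\gamma)z}\le p^{-3}\le p^{-1}/n$. We obtain
$$\mathbb E\,p^{cz_i}\le1+O(p^{-\gamma/2}/n).$$
By independence, $\mathbb E\,p^{c\sum z_i}\le2$ for large $p$. Hence $\mathbb P(\sum z_i>3l/c)\le2p^{-3l}$.

There are at most $p^{2l}$ sets $W$. So with probability tending to $1$, the inequality $\sum z_i\le3l/c$ holds for all of them. In that case, by (5.3), each $W$ has at most
$$q\sum_iz_i^{k-1}\le(3q/c)\,l^{k-1}$$
covered $k$-subsets. Applying (5.4) and averaging over the $l$-subsets of an $m$-element set gives $\mathcal G_\nu$.

*Step 3: Choice of the criteria.* Call a word $s$ of $\pi_i$ *fresh* if, for every $2\le k\le r$, no $k$-subset of $E_k(s)$ is covered by any of $\pi_1,\dots,\pi_{i-1}$.

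Fix $U$ with $|U|=m$, and condition on values of $\pi_1,\dots,\pi_{i-1}$ for which $\mathcal G_{i-1}$ holds. A uniform word in $U$ violates the freshness condition with probability at most
$$\sum_{k=2}^r\binom{q_k}k2^{-q-1}\le\frac12.$$
By (A), $\pi_i$ therefore has a fresh word in $U$ with conditional probability at least $c'\rho$, where $c'=1/(2r8^q)$. It follows that the probability that $\mathcal G_\nu$ holds and no fresh word lies in $U$ is at most
$$(1-c'\rho)^\nu\le\exp(-c'm\log^2n).$$
There are at most $\exp(m\log n)$ sets $U$. For large $p$ we can thus fix the injections so that a fresh word lies in every $m$-element set.

Let $S$ be the set of fresh words and $Y=\mathbb R^S$. Let $H$ consist of the nonzero functions (5.1).

*Step 4: The widths.* Suppose that the functions $h_v$, $v\in Z$, are $\varepsilon$-independent, where $|Z|=k+1$ and $\varepsilon>a_{k+1}$. Put $\kappa=\min\{k,r\}$. If $h_v$ is high at a word $s$, then $h_v(s)>a_{k+1}$, and hence $v\in E_\kappa(s)$.

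Let $s$ be a criterion at which all these functions are high, say a fresh word of $\pi_i$. Then $Z\subset E_\kappa(s)$. Since $q_0=0$ and $q_1=1$, we must have $\kappa\ge2$. Choose $v\in Z$ by (B).

Let $s'$ be a criterion at which $h_v$ is low and the other functions are high, say a fresh word of $\pi_{i'}$. The set $E_\kappa(s)\cap E_\kappa(s')$ contains $Z\setminus\{v\}$, which has at least $\kappa$ elements. Freshness forces $i=i'$. But then (B) gives $h_v(s')=h_v(s)$, a contradiction. Thus $H$ is of profile $a$.

*Step 5: The descents.* The first letter $v$ of a word in $S$ has $h_v\ne0$. By Step 3, fewer than $m$ of the functions $h_v$ therefore vanish identically. Since $\sum_vh_v=T_ru$ and $H$ is finite, for large $p$ we get
$$0<\delta(H)\le2T_r/n.$$

Consider a sum of nonzero functions $h_v$ which is at most $tu$. It involves fewer than $m$ distinct indices. Otherwise some word of $S$ would lie in the set of these indices, and the value of the sum at that word would be at least $T_r>t$. Each index occurs at most $t/\alpha$ times, where $\alpha$ is the least positive number among $a_1,\dots,a_r$. Hence
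$$N_H(t)\le tm/\alpha=O(n^{\theta+\gamma}).$$
For large $p$ this is at most $\delta(H)^{-\theta'}$. ■

**Remark 5.2:** Let $a$ consist of $d\ge2$ ones followed by zeros, and let $q-1<t<q$ with an integer $q>d$. Then $T(\theta)=q_d$, and Theorems 4.1 and 5.1 give the critical exponent $(q-d)/(q-1)$. This special value is not new. It occurs in the independence numbers of partial Steiner systems, determined by Rödl and Šiňajová [12], and in the bounds of Keller, Smorodinsky and Tardos [8]. Our freshness condition is a Steiner condition, imposed at every level between different families. Within one family large overlaps are allowed, and they are controlled by (B).

## 6. The Exact Exponent

Let $\Theta_a(t)$ be the supremum of those $\theta$ for which $N_H(t)\ge\delta(H)^{-\theta}$ holds for all $H$ of profile $a$ with $\delta(H)$ positive and sufficiently small. By (1.1), this is also the best exponent in a lower estimate of $N_H(t)$ by a power of $N_{\operatorname{co}H}(t)$.

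**Theorem 6.1:** *Let $a$ be a summable profile with all terms positive. Then for every $t>\sum a_n$,*
$$\Theta_a(t)=\sup\Big\{\theta\in(0,1)\ \Big|\ \sum_{j=0}^\infty a_{1+\lceil(1-\theta)j\rceil}<t\Big\}.\tag{6.1}$$
*The function $\Theta_a$ is continuous and non-decreasing, and maps $(\sum a_n,\infty)$ onto $(0,1)$. Outside a relatively closed set of Lebesgue measure zero, it is locally constant and takes rational values. If $a$ is strictly decreasing, every rational number in $(0,1)$ is its value on a nondegenerate interval.*

**Proof:** Since $ka_k\to0$, summation by parts gives
$$T(\theta)=\sum_{k\ge1}q_k(\theta)(a_k-a_{k+1}).\tag{6.2}$$
Infinitely many of the differences $a_k-a_{k+1}$ are positive. For $\theta_1<\theta_2$ we have $q_k(\theta_1)\le q_k(\theta_2)$, with strict inequality for all large $k$. Hence $T$ is strictly increasing. By dominated convergence, $T(\theta)\to\sum a_n$ as $\theta\to0$. Moreover $T(\theta)\ge(q_2-1)a_2\to\infty$ as $\theta\to1$.

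Let $\theta^*$ be the right-hand side of (6.1). For $\theta<\theta^*$ we have $T(\theta)<t$, and Theorem 4.1 gives $\Theta_a(t)\ge\theta$. For $\theta^*<\theta<1$ we have $T(\theta)>t$, and Theorem 5.1 gives $\Theta_a(t)\le\theta$. This proves (6.1). The assertions on continuity, monotonicity and range follow, because $\Theta_a$ is the generalized inverse of the strictly increasing function $T$.

Each $q_k$ is a right-continuous non-decreasing step function with jumps only at rational points. By (6.2), the difference $T(\theta)-\sum a_n$ equals the sum of the jumps of $T$ in $(0,\theta]$. The disjoint intervals $(T(\theta-),T(\theta))$, with $\theta$ rational, therefore fill $(\sum a_n,\infty)$ up to a null set. On each of them $\Theta_a=\theta$.

Finally, for every rational $\theta\in(0,1)$ there is $k\ge2$ such that $(k-1)/(1-\theta)$ is an integer. Then $q_k$ jumps at $\theta$. If $a$ is strictly decreasing, so does $T$. ■

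**Example 6.2:** Let $a_n=2^{-n}$, so that $\sum a_n=1$. Formula (6.2) gives the following intervals of constancy:

| $t$ | $[13/12,\ 7/6]$ | $[5/4,\ 3/2]$ | $[7/4,\ 2]$ |
|---|---|---|---|
| $\Theta_a(t)$ | $1/3$ | $1/2$ | $2/3$ |

Thus, when $w_n(H)\le2^{-n}$ for all $n$, a $(\operatorname{co}H)$-descent of length $N$ in $[0,\tfrac32u]$ guarantees an $H$-descent of length $N^{1/2-o(1)}$ there. The exponent $1/2$ cannot be increased.

## References

[1] Alon, N.; D. J. Kleitman: Piercing convex sets and the Hadwiger–Debrunner $(p,q)$-problem. *Adv. Math.*, **96** (1992) 103–112.

[2] Anderson, A.: NIP and distal metric structures. Preprint, arXiv:2310.04393.

[3] Jung, A.; D. Pálvölgyi: A note on infinite versions of $(p,q)$-theorems. Preprint, arXiv:2412.04066.

[4] Kadison, R. V.: A representation theory for commutative topological algebra. *Mem. Amer. Math. Soc.*, **7** (1951).

[5] Kearns, M. J.; R. E. Schapire: Efficient distribution-free learning of probabilistic concepts. *J. Comput. System Sci.*, **48** (1994) 464–497.

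[6] Keller, C.: Improved lower bound on the Hadwiger–Debrunner numbers. Preprint, arXiv:2611.29166.

[7] Keller, C.; S. Smorodinsky: A new lower bound on Hadwiger–Debrunner numbers in the plane. arXiv:1809.06451.

[8] Keller, C.; S. Smorodinsky; G. Tardos: Improved bounds on the Hadwiger–Debrunner numbers. *Israel J. Math.*, **225** (2018) 925–945.

[9] Matoušek, J.: Bounded VC-dimension implies a fractional Helly theorem. *Discrete Comput. Geom.*, **31** (2004) 251–255.

[10] McArthur, C. W.: In what spaces is every closed normal cone regular? *Proc. Edinburgh Math. Soc.*, **17** (1970) 121–125.

[11] Németh, A. B.: Between Pareto efficiency and Pareto $\varepsilon$-efficiency. *Optimization*, **20** (1989) 615–637.

[12] Rödl, V.; E. Šiňajová: Note on independent sets in Steiner systems. *Random Structures Algorithms*, **5** (1994) 183–190.

[13] Sauer, N.: On the density of families of sets. *J. Combin. Theory Ser. A*, **13** (1972) 145–147.

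[14] Simon, P.: A Guide to NIP Theories. Cambridge University Press, Cambridge, 2015.
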